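# A SHORT PROOF OF ASYMPTOTIC NORMALITY OF THE ADAPTIVE ESTIMATOR IN A SEMIPARAMETRIC MODEL OF MIXTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short self-contained proof is given that Doronin's adaptive estimator for a mixture with known varying concentrations is asymptotically normal. It rests on an exact formula for the error, one elementary law of large numbers, and Lindeberg's theorem. The assumptions are those of the original theorem (differentiable basis functions with square integrable bounds, non-degeneracy conditions, and a $\sqrt N$-consistent pilot estimator) and three conditions used tacitly in its proof: invertibility of a covariance matrix, continuity of a moment matrix, and differentiation under the integral sign. An example shows that the theorem is false if the last two are omitted.

*Key words and phrases.* Mixture with varying concentrations, adaptive estimation, one-step estimator.

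## 1. Introduction

Suppose that a marker is measured in $N$ patients, each of whom has one of $M$ forms of a disease. The form is not observed, but a preliminary test gives its probabilities for each patient. For $K$ of the forms, the law of the marker is known up to a parameter $\vartheta\in\mathbb R^d$, and nothing is known about the other laws. The data then follow a semiparametric mixture with varying concentrations.

Doronin [3] estimates $\vartheta$ by correcting a pilot estimator with a linear combination of weighted moments, whose coefficients are estimated from the same sample. His main result, Theorem 3.9 of [3], says that the corrected estimator is asymptotically normal with the dispersion matrix of the best such combination. We reprove it as Theorem 3.4 below, for arbitrary $K$, $M$, $d$ and any $\sqrt N$-consistent pilot estimator.

We keep the smoothness, moment and rank hypotheses of [3], listed below as (A1)–(A5). We also state three conditions (R0)–(R2) that are left tacit there. The first is needed to define the limit law. Without the other two, the printed statement is false (Example 4.2).

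The proof in [3] expands the estimator at an intermediate point and estimates two remainders separately. It depends on three lemmas of [8] and, through an auxiliary estimator, on the proof of a theorem of [2]. We use none of these. The linear constraint satisfied by the estimated coefficients gives an exact formula for the error, in which the pilot estimator cancels to first order. A single law of large numbers then handles both the remainder and the estimated covariance matrix. The argument also repairs a gap in [3]: its two remainders need not be small separately when the expectations of the basis functions depend on the parameter (Remark 3.5).

The model of mixture is discussed in [7], and the case $K=1$ is treated in [8]. Our account of [2] and [8] follows that in [3]. One-step estimation goes back to Fisher and Le Cam; see [9, §3.4] and [10, §5.7]. Linke [6] treats non-identically distributed data, estimated coefficients and a scalar parameter. The general theorems in these works take the required limit theorems as hypotheses, whereas here they are proved.

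Section 2 recalls the model and the known ingredients. The proof is in Section 3. Section 4 contains two examples concerning the formulation.

## 2. A survey of previous results

For every $N$, the observations $\xi_1,\dots,\xi_N$ are independent, and $\xi_j$ has the law
$$P_j=\sum_{m=1}^M p_j^mF_m .$$
The concentrations $p_j^m$ are known and may depend on $N$. All $F_m$ have densities with respect to a $\sigma$-finite measure $\mu$. For $k\le K$, the density of $F_k$ is $f_k(\cdot;\vartheta)$, where $f_k(\cdot;t)$ is a known family and $\vartheta$ is an interior point of $\Theta\subset\mathbb R^d$. All functions are assumed measurable. We write $F[h]=\int h\,dF$, and $|\cdot|$ is the Euclidean norm of a vector or matrix.

Let $p=(p_j^m)\in\mathbb R^{N\times M}$ and $\Gamma_N=p^Tp/N$. Suppose that $\Gamma_N\to\Gamma$ with $\det\Gamma\ne0$. For large $N$, the minimax weights of [8] are $(a_j^m)=p\Gamma_N^{-1}$. Put
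$$\hat F_m[h]=\frac1N\sum_{j=1}^N a_j^m h(\xi_j),\qquad \nu=F_1+\dots+F_M .$$
We need only three properties of this construction:
$$|a_j^m|\le C,\qquad P_j\le\nu,\qquad \mathsf E\,\hat F_m[h]=F_m[h]\quad\text{for } h\in L^1(\nu).\tag{1}$$
The first two hold because $0\le p_j^m\le1$ and $\Gamma_N^{-1}$ converges. The third follows from $N^{-1}p^Tp\,\Gamma_N^{-1}=I$.

The following form of Lindeberg's theorem is [10, Proposition 2.27]. For each $N$, let $Y_1,\dots,Y_N$ be independent square integrable random vectors. If $\sum_j\operatorname{Cov}Y_j\to\Sigma$ and $\sum_j\mathsf E|Y_j|^2\mathbb I_{\{|Y_j|>\varepsilon\}}\to0$ for every $\varepsilon>0$, then $\sum_j(Y_j-\mathsf EY_j)\Rightarrow\mathcal N(0,\Sigma)$.

The ingredients below have familiar sources. Lemma 3.1(a) is a weighted version of [9, Lemma 4.3], proved by the classical truncation argument. The central limit theorem in Lemma 3.1(b) is known; see [4]. Theorem 3.2 uses Aitken's argument [1], which also underlies the choice of optimal weights in [5].

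## 3. Adaptive estimation

Fix basis functions $u^k_t=u^k(\cdot;t)$ with values in $\mathbb R^{L_k}$, $k=1,\dots,K$, and let $L=\sum_kL_k$. With $\partial_t$ denoting the Jacobian matrix, put
$$\hat u^k(t)=\hat F_k[u_t^k],\qquad J^k=F_k[\partial_tu^k(\cdot;\vartheta)],$$
$$v^k(t)=\int u^k(x;t)f_k(x;t)\,\mu(dx),\qquad W^k(t)=\int u^k(x;t)\,\partial_tf_k(x;t)\,\mu(dx).$$
When the index $k$ is omitted, the $K$ blocks are stacked vertically. Thus $u,\hat u,v\in\mathbb R^L$ and $J,W\in\mathbb R^{L\times d}$. As in [3], let
$$\mathbb V(t)=\bigl(W(t)\ \ \operatorname{Diag}(v^1(t),\dots,v^K(t))\bigr)\in\mathbb R^{L\times(d+K)},\qquad E_0=(I_d\ \ 0)\in\mathbb R^{d\times(d+K)},$$
$$\alpha^{kl}_{rs;N}=\frac1N\sum_ja_j^ka_j^lp_j^rp_j^s,\qquad \beta^{kl}_{m;N}=\frac1N\sum_ja_j^ka_j^lp_j^m .$$

The hypotheses of [3, Theorem 3.9] are as follows. Here $T$ is a small closed ball centered at $\vartheta$.

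- **(A1)** For $\mu$-almost all $x$, the function $u(x;\cdot)$ is differentiable in a neighborhood of $T$.
- **(A2)** The functions $|u(\cdot;\vartheta)|$ and $G=\sup_{t\in T}|\partial_tu(\cdot;t)|$ belong to $L^2(\nu)$.
- **(A3)** $\Gamma_N\to\Gamma$ with $\det\Gamma\neq0$, and $\alpha^{kl}_{rs;N}$, $\beta^{kl}_{m;N}$ have limits $\alpha^{kl}_{rs}$, $\beta^{kl}_m$.
- **(A4)** $\mathbb V(\vartheta)$ has rank $d+K$.
- **(A5)** The pilot estimator satisfies $\tilde\vartheta_N-\vartheta=O_p(N^{-1/2})$.

Let $Z$ be the $L\times L$ matrix with blocks
$$Z^{kl}=\sum_{m=1}^M\beta_m^{kl}F_m\bigl[u^k_\vartheta(u^l_\vartheta)^T\bigr]-\sum_{r,s=1}^M\alpha_{rs}^{kl}F_r[u^k_\vartheta]\,F_s[u^l_\vartheta]^T.\tag{2}$$
The three tacit conditions are these.

- **(R0)** $Z$ is invertible.
- **(R1)** $\mathbb V$ is defined near $\vartheta$ and continuous at $\vartheta$.
- **(R2)** $v$ may be differentiated under the integral sign at $\vartheta$, that is, $\partial_tv(\vartheta)=J+W(\vartheta)$.

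In [3], (R0) enters the definition of the optimal coefficients, and (R1) underlies the assertion that their estimators converge. The differentiation in (R2), applied to linear combinations of the basis functions, opens the proof of Theorem 3.5 there.

Under (A1) and (A2), dominated convergence gives (R1) and (R2) whenever $\partial_tf_k(x;\cdot)$ is continuous on $T$ and $\sup_{s,t\in T}|u^k(x;t)|\,|\partial_tf_k(x;s)|$ is $\mu$-integrable for each $k$. This covers normal components with bounded basis functions.

### 3.1. The asymptotic behavior of weighted moments

**Lemma 3.1.** *Assume* (A3).

(a) *Let $h(x;t)$ be continuous in $t\in T$ for $\nu$-almost all $x$, and let $\sup_{t\in T}|h(\cdot;t)|\le H\in L^1(\nu)$. If $t_N\to\vartheta$ in probability, then $\hat F_m[h(\cdot;t_N)]\to F_m[h(\cdot;\vartheta)]$ in probability for every $m$.*

(b) *If $|u(\cdot;\vartheta)|\in L^2(\nu)$, then $\sqrt N\,(\hat u(\vartheta)-v(\vartheta))\Rightarrow\mathcal N(0,Z)$.*

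*Proof.* (a) For large $c$, put
$$h_c=h(\cdot;\vartheta)\,\mathbb I_{\{H\le c\}},\qquad \rho_c=\sup_{|t-\vartheta|\le1/c}|h(\cdot;t)-h_c| .$$
By continuity, $\rho_c$ is measurable and tends to zero $\nu$-almost everywhere as $c\to\infty$. Since $\rho_c\le2H$, we have $\nu[\rho_c]\to0$. On the event $|t_N-\vartheta|\le1/c$, whose probability tends to one,
$$\bigl|\hat F_m[h(\cdot;t_N)]-F_m[h(\cdot;\vartheta)]\bigr|\le\frac CN\sum_j\rho_c(\xi_j)+\bigl|\hat F_m[h_c]-F_m[h_c]\bigr|+F_m[\rho_c].$$
By (1) and independence, the middle term has second moment at most $C^2c^2/N$. Hence the right-hand side has expectation at most $(C+1)\nu[\rho_c]+Cc/\sqrt N$. Apply Markov's inequality, let $N\to\infty$, and then let $c\to\infty$.

(b) Let $Y_j$ have the blocks $N^{-1/2}a_j^ku^k_\vartheta(\xi_j)$. By (1),
$$\sum_j(Y_j-\mathsf EY_j)=\sqrt N\,(\hat u(\vartheta)-v(\vartheta)).$$
Since $P_j=\sum_mp_j^mF_m$, the matrix $\sum_j\operatorname{Cov}Y_j$ is given by (2) with $\alpha^{kl}_{rs;N}$ and $\beta^{kl}_{m;N}$ in place of their limits. It therefore tends to $Z$. With $g=C|u(\cdot;\vartheta)|$, (1) bounds the Lindeberg sum by $\nu[g^2\,\mathbb I_{\{g>\varepsilon\sqrt N\}}]$, which tends to zero. □

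### 3.2. Optimal coefficients $B^*$

Put
$$\Phi(V,S)=-E_0\,(V^TS^{-1}V)^{-1}V^TS^{-1}.$$
This map is continuous on the open set where the two inverses exist, and on that set
$$\Phi(V,S)\,V=-E_0.\tag{3}$$
As a limit of covariance matrices, $Z$ is non-negative definite, so (R0) makes it positive definite. By (A4), we may then define
$$B^*=\Phi(\mathbb V(\vartheta),Z),\qquad D^*=B^*ZB^{*T}.$$
The matrix $D^*$ is the value that [3] assigns to $D[\{B^{*;k}\}]$ through the normalization in its Remark 3.6; see also Example 4.1.

The next result corresponds to [3, Theorem 3.5]. It explains why $D^*$ is optimal and is not needed for the limit theorem.

**Theorem 3.2.** *Assume* (A1)–(A4) *and* (R0), *and let $B=(B^1\cdots B^K)\in\mathbb R^{d\times L}$.*

(a) *If $B\mathbb V(\vartheta)=-E_0$, then $BZB^T\ge D^*$ in the Loewner order.*

(b) *Assume also* (R2). *If $B^kv^k(t)=0$ for all $k$ and all $t$ near $\vartheta$, and $BJ$ is invertible, then*
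$$D[B]:=(BJ)^{-1}BZB^T\bigl((BJ)^{-1}\bigr)^T\ge D^*.$$

*Proof.* (a) The columns of $ZB^{*T}$ lie in the range of $\mathbb V(\vartheta)$, and $B-B^*$ vanishes on this range by (3). Hence $BZB^T=D^*+(B-B^*)Z(B-B^*)^T$.

(b) Differentiating $Bv(t)=0$ at $\vartheta$ gives $BW(\vartheta)=-BJ$. Thus (a) applies to $(BJ)^{-1}B$. □

### 3.3. Estimation of $B^*$

Define $\hat Z_N$ by (2), with $\hat F_m$, $\tilde\vartheta_N$, $\alpha^{kl}_{rs;N}$, $\beta^{kl}_{m;N}$ in place of $F_m$, $\vartheta$, $\alpha^{kl}_{rs}$, $\beta^{kl}_m$. Put
$$\hat B_N=\Phi\bigl(\mathbb V(\tilde\vartheta_N),\hat Z_N\bigr).$$
These are the estimators of [3, §3.3], written in block form.

**Corollary 3.3.** *Under* (A1)–(A5), (R0) *and* (R1), *the matrix $\hat B_N$ is defined with probability tending to one, and $\hat B_N\to B^*$ in probability.*

*Proof.* The mean value inequality gives
$$|u(x;t)-u(x;\vartheta)|\le G(x)\,|t-\vartheta|,\qquad t\in T,\tag{4}$$
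so $\sup_{t\in T}|u(\cdot;t)|\in L^2(\nu)$. Lemma 3.1(a), applied to $u^k$ and $u^k(u^l)^T$, yields $\hat Z_N\to Z$ in probability. It remains to use (R1) and the continuity of $\Phi$. □

### 3.4. Adaptive estimator

Doronin's estimator is
$$\check\vartheta_N=\tilde\vartheta_N-\hat B_N\,\hat u(\tilde\vartheta_N).$$
It may be given any value when the right-hand side is undefined.

**Theorem 3.4.** *Under* (A1)–(A5) *and* (R0)–(R2),
$$\sqrt N\,(\check\vartheta_N-\vartheta)\Rightarrow\mathcal N(0,D^*).$$

*Proof.* Put $\delta=\tilde\vartheta_N-\vartheta$. We work on the event where $\tilde\vartheta_N\in T$ and $\hat B_N$ is defined, whose probability tends to one.

By (3), $\hat B_N\mathbb V(\tilde\vartheta_N)=-E_0$. Multiplying on the right by the vector $(\delta^T,-1,\dots,-1)^T$ gives $\hat B_N\{W(\tilde\vartheta_N)\delta-v(\tilde\vartheta_N)\}=-\delta$. Therefore
$$\check\vartheta_N-\vartheta=-\hat B_N\bigl\{\hat u(\tilde\vartheta_N)-v(\tilde\vartheta_N)+W(\tilde\vartheta_N)\,\delta\bigr\}.\tag{5}$$

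Define $r$ by $r(x;\vartheta)=0$ and
$$u(x;t)=u(x;\vartheta)+\partial_tu(x;\vartheta)(t-\vartheta)+|t-\vartheta|\,r(x;t).$$
By (A1), $r$ is continuous in $t\in T$, including at $\vartheta$. By (4), $|r|\le2G$. Lemma 3.1(a), applied to $\partial_tu^k(\cdot;\vartheta)$ and $r^k$, gives together with (A5)
$$\hat u(\tilde\vartheta_N)=\hat u(\vartheta)+J\delta+o_p(N^{-1/2}).\tag{6}$$
Conditions (R1), (R2) and (A5) give
$$v(\tilde\vartheta_N)-W(\tilde\vartheta_N)\,\delta=v(\vartheta)+J\delta+o_p(N^{-1/2}).\tag{7}$$

The braces in (5) contain the difference of (6) and (7), so $J\delta$ cancels:
$$\sqrt N\,(\check\vartheta_N-\vartheta)=-\hat B_N\bigl\{\sqrt N\,(\hat u(\vartheta)-v(\vartheta))+o_p(1)\bigr\}.$$
Lemma 3.1(b), Corollary 3.3 and Slutsky's lemma complete the proof. □

*Remark 3.5.* The proof in [3] uses the convergence $\hat B_N\to B^*$ and the identities
$$\hat B_Nv(\vartheta)=0,\qquad B^*J=I_d .$$
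Whenever these three facts hold, (6) and Lemma 3.1(b) give the conclusion at once, with no further appeal to (R1) or (R2). So every case in which that argument applies is covered here.

However, the construction guarantees only $\hat B_Nv(\tilde\vartheta_N)=0$ and $B^*W(\vartheta)=-I_d$. These imply the two identities if $v$ is constant and (R2) holds, as for the location-scale splines of [3, Example 3.7]. In general they do not. Formula (5) needs neither identity.

## 4. Examples

Let $K=M=d=1$ and $\vartheta=0$, and let $\mu$ be Lebesgue measure on $\mathbb R$. Write $\varphi$ for the standard normal density and $\psi(x)=e^{-x^2/2}$. Take
$$u(x;t)=(x-ct,\ \psi(x))^T$$
with a constant $c$, and use the sample mean $\bar\xi$ as the pilot estimator.

In both examples, $f(x;0)=\varphi(x)$ and $\partial_tf(x;0)=x\varphi(x)$. Consequently,
$$\mathbb V(0)=\operatorname{Diag}(1,2^{-1/2}),\qquad Z=\operatorname{Diag}(1,\operatorname{Var}\psi(\xi_1)),$$
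$$B^*=(-1,0),\qquad D^*=1,\qquad B^*J=c .$$
Conditions (A1)–(A5) and (R0) hold.

**Example 4.1.** Let $f(x;t)=\varphi(x-t)$ and $c=2$. Then (R1) and (R2) hold, and the limit variance is $1$ by Theorem 3.4. But $B^*J=2$, contrary to [3, Remark 3.6], and the formula for $D[B]$ evaluated at $B^*$ gives $1/4$. Thus the limit matrix in [3, Theorem 3.9] must be read as $B^*ZB^{*T}$. The example also shows that unbiasedness at $\vartheta$ alone is not enough in Theorem 3.2(b).

**Example 4.2.** Let $c=1$ and
$$f(x;t)=(1-t^2)\,\varphi(x-t)+t^2\varphi(x-1/t),\qquad |t|<1,$$
where the last term is zero at $t=0$. This density is infinitely differentiable in $t$ for every $x$. Its mean is $2t-t^3$, and
$$q(t):=\int\psi(x)f(x;t)\,dx=2^{-1/2}\bigl[(1-t^2)e^{-t^2/4}+t^2e^{-1/(4t^2)}\bigr]$$
is smooth and even. Differentiation under the integral sign is valid for $t\ne0$ and gives
$$\mathbb V(t)=\begin{pmatrix}2-3t^2&t-t^3\\ q'(t)&q(t)\end{pmatrix}\longrightarrow\operatorname{Diag}(2,2^{-1/2})\qquad\text{as }t\to0 .$$
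Since $\bar\xi\neq0$ almost surely, $\hat B_N=-E_0\mathbb V(\bar\xi)^{-1}\to(-1/2,0)$ in probability. Formula (5) is purely algebraic and still holds. The vector in its braces is
$$\Bigl(\bar\xi-2\bar\xi^{\,3},\ \ \frac1N\sum_j\psi(\xi_j)-q(0)+O_p(N^{-1})\Bigr)^T.$$
Hence $\sqrt N\,\check\vartheta_N\Rightarrow\mathcal N(0,1/4)$, although $D^*=D[B^*]=1$. All printed hypotheses of [3, Theorem 3.9] hold here, so (R1) and (R2) cannot both be omitted.

## 5. Concluding remarks

Under (A1)–(A5) and (R0)–(R2), asymptotic normality of the adaptive estimator follows from identity (5) and Lemma 3.1. No continuity of $\partial_tu$ is required.

In fact, (A1) and (A2) were used only through four properties: $u$ is continuous in $t$, it is differentiable at $\vartheta$, inequality (4) holds with some $G\in L^1(\nu)$, and $\sup_{t\in T}|u(\cdot;t)|\in L^2(\nu)$. These weaker properties may therefore replace (A1) and (A2) in Theorem 3.4.
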